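# The exact effect of inertial depth on the proximal point algorithm for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much the proximal point algorithm for equilibrium problems in real Hilbert spaces gains, in the worst case, from $s$ inertial terms with constant coefficients. Firstly, for monotone problems and coefficients satisfying a trigonometric positivity condition, we prove that the worst-case squared residual after $n$ steps is asymptotic to $1/(eQn)$, with an explicit constant $Q$. The supremum $Q_s$ of this constant satisfies $1=Q_0=Q_1<Q_2<Q_3<\cdots$ and $Q_s=\frac{16}{27}s+O(1)$, and no other constant coefficients do better. Secondly, for strongly monotone problems, we express the best linear rate through the least eigenvalue of a Toeplitz matrix. The gain tends to the factor $1+\cos\frac{\pi}{s+2}$ as the modulus tends to zero. If the bifunction may change between steps while keeping its solution, adaptive coefficients cannot improve this rate. Finally, we give explicit examples.

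**Keywords** Multi-step inertial effect · Equilibrium problem · Proximal point algorithm · Worst-case rate · Nonnegative trigonometric polynomial

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15 · 42A05

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$ be a monotone bifunction. The Equilibrium Problem (EP, [3]) is to

$$\text{find } p\in C \text{ such that } f(p,y)\ge 0,\quad \forall y\in C. \tag{1.1}$$

We write $EP(f)$ for its solution set and assume that this set is nonempty.

A basic method for (1.1) is the proximal point algorithm $x_{n+1}=T_r^fx_n$, where $T_r^f$ is the resolvent of $f$ [5,16]. Gu and Yang [9] found its exact worst-case behaviour:

$$\|x_n-x_{n-1}\|^2\le \frac1n\Big(1-\frac1n\Big)^{n-1}\|x_0-p\|^2\sim\frac{\|x_0-p\|^2}{en}. \tag{1.2}$$

Equality is attained by a skew linear operator in the plane.

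Alvarez and Attouch [1] added one inertial term and obtained weak convergence for a constant coefficient in $[0,1/3)$. Poon and Liang [18] observed that one inertial term can fail to help on spiralling trajectories. Iyiola and Shehu [11] proved weak convergence and a sublinear bound for two terms, the second having a nonpositive coefficient. Iterations with longer memory were studied in [4].

Recently, Li, He and Wang [15] proposed two algorithms for the EP combined with other problems. Both begin with

$$w_n=x_n+\sum_i\alpha_{i,n}(x_{n-i}-x_{n-i-1}),\qquad u_n=T^f_{r_n}w_n.$$

Their Test 1 varies the number of inertial terms. In Remark 5.3(i) they report that two terms were faster than one, and one was faster than none. This observation suggests a question.

*Is there a strict hierarchy in the number of inertial terms, and what exactly is each term worth?*

To isolate the effect of inertia, we keep these two steps and take constant coefficients $\alpha=(\alpha_0,\dots,\alpha_{s-1})\in\mathbb R^s$:

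$$\begin{cases} w_n=x_n+\sum_{i=0}^{s-1}\alpha_i(x_{n-i}-x_{n-i-1}),\\ x_{n+1}=T_r^fw_n,\end{cases} \tag{1.3}$$

where $x_j=x_0$ for $j\le0$. We call $s$ the *depth*. The residual $g_n=w_{n-1}-x_n$ measures accuracy, since $f(x_n,y)\ge -r^{-1}\|g_n\|\,\|y-x_n\|$ for all $y\in C$.

For monotone problems we extend the sharp asymptotic constant in (1.2) to every depth. Under a positivity condition on $\alpha$, the worst-case number of iterations needed for a small residual is asymptotically divided by

$$Q(\alpha)=\frac{1-\sum_i(2i+3)\alpha_i}{\big(1-\sum_i\alpha_i\big)^3}. \tag{1.4}$$

We then optimize over $\alpha$. The first inertial term gains nothing, two terms gain more than a factor $2.29$, and every further term gives a strict improvement. The gain grows like $16s/27$. For strongly monotone problems every term helps, including the first, but the total gain is at most a factor $2$.

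Earlier results on stationary methods with memory are of a different kind. Golowich, Pattathil and Daskalakis [7] showed that explicit stationary methods with finite memory cannot improve the order $n^{-1/2}$ for monotone games. Sarlette [19] showed that, for symmetric linear maps, further memory gives no improvement on one optimally tuned memory term. Methods with varying coefficients attain residuals of order $1/n$ [13,17], so our optimality statements concern the family (1.3). To our knowledge, neither the sharp constant for (1.3) at arbitrary depth nor its optimal dependence on the depth was known.

Section 2 collects the tools. Sections 3 and 4 treat monotone and strongly monotone problems, respectively. Section 5 contains examples, and Sect. 6 concludes the paper.

## 2 Preliminaries

All bifunctions satisfy the following assumptions:

(A1) $f(x,x)=0$ for all $x\in C$;

(A2) $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

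(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for all $x,y,z\in C$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

We call $f$ *$\mu$-strongly monotone* if $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$.

**Lemma 2.1** [5] *For $r>0$ and $w\in H$ there is a unique $x=T_r^fw\in C$ such that*
$$f(x,y)+\tfrac1r\langle y-x,x-w\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_r^f$ is firmly nonexpansive, and its fixed point set is the closed convex set $EP(f)$.*

Let $f$ be $\mu$-strongly monotone with $\mu\ge0$. Adding the defining inequalities for $x=T_r^fw$ and $x'=T_r^fw'$ gives

$$\langle (w-x)-(w'-x'),\,x-x'\rangle\ge r\mu\|x-x'\|^2. \tag{2.1}$$

For a real polynomial $c(\zeta)=\sum_jc_j\zeta^j$ and a sequence $(y_n)_{n\in\mathbb Z}$, we write
$$\|c\|_2^2=\sum_jc_j^2,\qquad (c*y)_n=\sum_jc_jy_{n-j},\qquad \nabla y_n=y_n-y_{n-1}.$$
Put
$$a(\zeta)=1-\sum_{i=0}^{s-1}\alpha_i\zeta^{i+1},\qquad \phi(\zeta)=(1-\zeta)a(\zeta),\qquad\Delta_n=\nabla x_n .$$
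Then (1.3) gives

$$g_n=-(a*\Delta)_n=-(\phi*x)_n,\quad n\ge1. \tag{2.2}$$

As $\alpha$ ranges over $\mathbb R^s$, $\phi$ ranges over all real polynomials of degree at most $s+1$ with $\phi(0)=1$ and $\phi(1)=0$.

**Lemma 2.2** (Fejér–Riesz, see [8]) *A nonzero, nonnegative cosine polynomial of degree $d$ equals $|h(e^{\mathrm i\omega})|^2$ for a real polynomial $h$ of degree $d$ with no zeros in the open unit disc.*

The next lemma is an explicit form of Dahlquist's G-stability identity [6].

**Lemma 2.3** *Let $b$ be a real polynomial of degree $d\ge1$. Let $\chi$ be the real polynomial with $\operatorname{Re}\chi=|b|^2$ on the unit circle, that is, $\chi_0=\|b\|_2^2$ and $\chi_k=2\sum_lb_lb_{l+k}$ for $k\ge1$. For a sequence $y$ in $H$, set*
$$U_n^l(y)=\sum_{j\ge l}b_jy_{n+l-j},\qquad V_n(y)=\sum_{l=1}^d\|U^l_n(y)\|^2 .$$
*Then $V_n(y)\ge b_d^2\|y_n\|^2$ and*

$$\langle(\chi*y)_n,y_n\rangle=V_n(y)-V_{n-1}(y)+\|(b*y)_n\|^2. \tag{2.3}$$

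*Proof* The first claim follows from $U_n^d=b_dy_n$. Since $U_n^l=b_ly_n+U_{n-1}^{l+1}$, we have
$$\|U_n^l\|^2-\|U_{n-1}^{l+1}\|^2=b_l^2\|y_n\|^2+2\sum_{j>l}b_lb_j\langle y_n,y_{n-(j-l)}\rangle .$$
Sum over $0\le l\le d$, using $U^0=b*y$ and $U^{d+1}=0$. □

As in [9], lower bounds will come from the plane, which we identify with $\mathbb C$. For $z\ne0$ with $\operatorname{Re}z\ge0$, let
$$f_z(x,y)=r^{-1}\langle zx,y-x\rangle,\quad x,y\in\mathbb R^2 .$$
This bifunction is $(\operatorname{Re}z/r)$-strongly monotone and has the unique solution $0$. Its resolvent is $w\mapsto w/(1+z)$, so $g_n=zx_n$.

**Lemma 2.4** *Apply (1.3) to $f_z$ with $x_0=1$. If $\phi(\zeta_0)=-z$, then $\limsup_n|x_n|^{1/n}\ge1/|\zeta_0|$.*

*Proof* Let $X=\sum_{n\ge1}x_n\zeta^n$. By (2.2), $zX=-\phi\cdot\big(X-\zeta/(1-\zeta)\big)$, and hence $X=\zeta a/(\phi+z)$. We have $\zeta_0\ne0$ because $\phi(0)=1$, and $a(\zeta_0)\ne0$ because $z\ne0$. Thus $\zeta_0$ is a pole of $X$. □

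## 3 The first algorithm and convergence analysis

In this section $f$ is only monotone. With the Dirichlet kernels $D_k(\omega)=1+2\sum_{j=1}^k\cos j\omega$, define
$$\psi_\alpha(\omega)=1-\sum_{i=0}^{s-1}\alpha_iD_{i+1}(\omega).$$
Since $\cos k\omega-\cos(k+1)\omega=(1-\cos\omega)D_k(\omega)$, we have

$$\operatorname{Re}\phi(e^{\mathrm i\omega})=(1-\cos\omega)\psi_\alpha(\omega). \tag{3.1}$$

The mean value of $\psi_\alpha$ is $a(1)$, and (1.4) reads $Q(\alpha)=\psi_\alpha(0)/a(1)^3$.

**Condition 1**

(C1) $\psi_\alpha(\omega)>0$ for every $\omega\in\mathbb R$.

For $s=1$, this condition is $-1<\alpha_0<1/3$.

---

**Algorithm 3.1**

**Initialization.** Choose $r>0$, $x_0\in H$ and $\alpha\in\mathbb R^s$ satisfying (C1). Put $x_j=x_0$ for $j<0$ and $n=0$.

**Step 1.** Compute $w_n=x_n+\sum_{i=0}^{s-1}\alpha_i(x_{n-i}-x_{n-i-1})$.

**Step 2.** Compute $x_{n+1}=T_r^fw_n$. Increase $n$ by one and go to Step 1.

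---

For any $\alpha\in\mathbb R^s$, define the worst-case residual of (1.3) by
$$R_n(\alpha)=\sup\frac{\|g_n\|}{\operatorname{dist}(x_0,EP(f))},$$
where the supremum is over all $H$, $C$, $f$, $r$ and $x_0\notin EP(f)$.

Suppose that $\psi_\alpha\ge0$. By Lemma 2.2, $\psi_\alpha=2|h|^2$ on the unit circle, where $\deg h\le s$ and $h$ has no zeros in the open disc. Put
$$b=(1-\zeta)h,\qquad m=\|h\|_2^2,\qquad\gamma=h(1)^2/m .$$
By (3.1), Lemma 2.3 applies with $\chi=\phi$, and

$$\|b\|_2=1,\qquad a(1)=2m,\qquad Q(\alpha)=\frac{h(1)^2}{4m^3}=\frac{\gamma}{4m^2}. \tag{3.2}$$

Since $\sum_{j\ge l}b_j=-h_{l-1}$, a constant sequence $v$ has $V_n(v)=m\|v\|^2$.

We also need the inequality

$$\|(a*y)_n\|^2\le4mV_n(y). \tag{3.3}$$

To prove it, apply (2.3) to a real sequence $y+t$, with $t$ constant, and compare the coefficients of $t$. This gives $(\phi*y)_n=\nabla Z_n$, where $Z_n=-2\sum_{l=1}^dh_{l-1}U_n^l(y)$. Here $Z=c*y$ for a polynomial $c$. Hence $(1-\zeta)c=\phi$, so $c=a$. The identity $a*y=Z$ therefore holds for vector sequences as well, and (3.3) follows from the Cauchy–Schwarz inequality.

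Now let $\{x_n\}$ be generated by Algorithm 3.1. Fix $p\in EP(f)$, and translate and rescale so that $p=0$ and $\|x_0\|=1$. Put
$$y=h*x,\qquad A_n=V_n(x),\qquad B_n=V_n(\Delta).$$
By (2.1), $\langle g_n,x_n\rangle\ge0$ for $n\ge1$, and $\langle\nabla g_n,\Delta_n\rangle\ge0$ for $n\ge2$. Hence (2.2) and (2.3) give $A_0=m$ and

$$A_n+\|\nabla y_n\|^2\le A_{n-1}\quad(n\ge1),\qquad B_n+\|\nabla^2y_n\|^2\le B_{n-1}\quad(n\ge2). \tag{3.4}$$

Below, $M$ denotes positive constants depending only on $\alpha$. We write
$$\delta_j=\max_{0\le i\le s+1}\|\Delta_{j-i}\|,\qquad\delta_j'=\max_{0\le i\le s}\|\nabla\Delta_{j-i}\| .$$

**Lemma 3.1** *Assume that (C1) holds. Then, for $n,j\ge1$:*

*(a) $\|x_n\|\le M$ and $\sum_{k\ge1}\|\Delta_k\|^2\le M$;*

*(b) $B_n\le M/n$, $\ \|\Delta_n\|^2\le M/n$ and $\sum_{k\ge n}\|\nabla\Delta_k\|^2\le M/n$;*

*(c) $\big|\|y_{j-1}\|^2-\gamma A_j\big|\le M\delta_j$ and $\big|\|\nabla y_j\|^2-\gamma B_j\big|\le M\delta_j\delta_j'$.*

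*Proof* (a) Lemma 2.3 and (3.4) give $b_d^2\|x_n\|^2\le A_n\le m$ and $\sum_k\|\nabla y_k\|^2\le m$. By (C1), $h$ has no zeros in the closed unit disc, so the Taylor coefficients of $1/h$ decay geometrically. Both $\Delta$ and $\nabla y=h*\Delta$ vanish at nonpositive indices. Thus $\Delta=(1/h)*\nabla y$, and Young's inequality proves (a).

(b) By (a), $\sum_kB_k\le M$. Since $\{B_k\}_{k\ge1}$ is nonincreasing, $B_n\le M/n$. Moreover, $b_d^2\|\Delta_n\|^2\le B_n$.

For the last estimate it suffices to consider $n\ge2$. Put $l=\lfloor n/2\rfloor$ and write $\nabla\Delta=(1/h)*\nabla^2y$. By (3.4), the part of $\nabla^2y$ with indices greater than $l$ has squared $\ell^2$ norm at most $B_l\le M/n$. The remaining part has bounded $\ell^2$ norm. It enters $\nabla\Delta_k$, $k\ge n$, only through coefficients of $1/h$ of index at least $n/2$, so its contribution is geometrically small. Young's inequality completes the proof of (b).

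(c) Both $\|y_{j-1}\|^2$ and $\gamma A_j$ are quadratic forms in $x_j,\dots,x_{j-s-1}$. Both equal $h(1)^2\|v\|^2$ when all the arguments equal $v$. By (a), replacing all arguments by $x_j$ changes each form by at most $M\delta_j$. This proves the first estimate. For the second, apply the same argument to $\|(h*\Delta)_j\|^2$ and $\gamma V_j(\Delta)$, as forms in $\Delta_j,\dots,\Delta_{j-s}$. □

**Theorem 3.2** *Let $\alpha\in\mathbb R^s$.*

*(a) If (C1) holds, then $\{x_n\}$ converges weakly to a point of $EP(f)$, and*
$$R_n(\alpha)^2=\frac{1+O(n^{-1/3})}{e\,Q(\alpha)\,n},$$
*where the implied constant depends only on $\alpha$.*

*(b) If $\psi_\alpha\ge0$, then $\liminf_n nR_n(\alpha)^2\ge1/(eQ(\alpha))$, with the convention $1/0=\infty$.*

*(c) If $\psi_\alpha$ takes a negative value, then $\{R_n(\alpha)\}$ is unbounded.*

*Proof* We first prove the upper bound in (a). Let $p$ be the projection of $x_0$ onto $EP(f)$, normalized as above. For large $n$, set
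$$L=\lceil n^{2/3}\rceil,\qquad N=n-L,\qquad k=\frac1{\gamma N}.$$
For $L\le j\le n$, define
$$\tau_j=\frac{j-L}N,\qquad u_j=\tau_je^{\tau_j},\qquad v_j=k(1-\tau_j)e^{\tau_j},\qquad W_j=u_jB_j+v_jA_j .$$
Then $W_L\le km$ and $W_n=eB_n$. The weights are nonnegative, so (3.4) gives

$$W_j-W_{j-1}\le-u_{j-1}\|\nabla^2y_j\|^2-v_{j-1}\|\nabla y_j\|^2+(u_j-u_{j-1})B_j+(v_j-v_{j-1})A_j. \tag{3.5}$$

Let $I_j=\langle\nabla y_j,y_j\rangle$. Then $\langle\nabla^2y_j,y_{j-1}\rangle=I_j-I_{j-1}-\|\nabla y_j\|^2$. Expanding $\|\nabla^2y_j+ky_{j-1}\|^2\ge0$, we obtain

$$-\|\nabla^2y_j\|^2\le2k(I_j-I_{j-1})-2k\|\nabla y_j\|^2+k^2\|y_{j-1}\|^2. \tag{3.6}$$

Since $\gamma k=1/N$, Taylor's formula gives

$$u_j-u_{j-1}=\gamma(2ku_{j-1}+v_{j-1})+O(N^{-2}),\qquad v_j-v_{j-1}=-\gamma k^2u_{j-1}+O(N^{-3}). \tag{3.7}$$

Substituting (3.6) and (3.7) into (3.5), we get
$$\begin{aligned}W_j-W_{j-1}\le{}&2ku_{j-1}(I_j-I_{j-1})+(2ku_{j-1}+v_{j-1})\big(\gamma B_j-\|\nabla y_j\|^2\big)\\&+k^2u_{j-1}\big(\|y_{j-1}\|^2-\gamma A_j\big)+M(N^{-2}B_j+N^{-3}).\end{aligned}$$
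We sum over $L<j\le n$ and estimate the four terms by Lemma 3.1.

- For $j\ge L$ we have $|I_j|\le ML^{-1/2}$, and $u_j$ increases from $0$ to $e$. By summation by parts, the first sum is at most $MkL^{-1/2}$.
- The second sum is at most $Mk\sum_{j>L}\delta_j\delta_j'\le MkL^{-1/2}$, by the Cauchy–Schwarz inequality.
- The third sum is at most $Mk^2\sum_{L<j\le n}\delta_j\le Mk^2N^{1/2}$.
- The fourth sum is at most $MN^{-2}$.

Therefore $eB_n\le k(m+Mn^{-1/3})$. Combining this with (2.2), (3.3) and (3.2), we conclude that
$$\|g_n\|^2\le4mB_n\le\frac{4m^2}{e\gamma n}(1+Mn^{-1/3})=\frac{1+Mn^{-1/3}}{eQ(\alpha)n}.$$

Next, we prove weak convergence. For each $p\in EP(f)$, the sequence $V_n(x-p)$ converges by (3.4). It differs from $m\|x_n-p\|^2$ by $O(\delta_n)$, so $\|x_n-p\|$ converges. Also $\|x_n-T_r^fx_n\|\le\|g_n\|\to0$. The demiclosedness principle and Opial's lemma [2] now give weak convergence to a point of $EP(f)$.

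We turn to the lower bound and assume only $\psi_\alpha\ge0$. By the definition of $\phi$ and (3.1),
$$\phi(e^u)=-a(1)u-\tfrac12\psi_\alpha(0)u^2+O(u^3),\qquad a(1)>0 .$$
For small $t>0$, the equation $\phi(e^u)=-\mathrm it$ therefore has a solution
$$u=\frac{\mathrm it}{a(1)}+\frac{Q(\alpha)}2t^2+O(t^3).$$
Apply (1.3) to $f_{\mathrm it}$ with $x_0=1$, and put $\varepsilon_j=x_j-e^{-ju}$. Then $\varepsilon_j=O(t)$ for $-s\le j\le0$, and $(\phi*\varepsilon)_j=-\mathrm it\varepsilon_j$ for $j\ge1$. Thus $\langle(\phi*\varepsilon)_j,\varepsilon_j\rangle=0$, and Lemma 2.3 gives
$$b_d^2|\varepsilon_n|^2\le V_n(\varepsilon)\le V_0(\varepsilon)=O(t^2)$$
uniformly in $n$. Choosing $t=\eta/\sqrt n$ with $\eta>0$ fixed, we obtain
$$nR_n(\alpha)^2\ge nt^2|x_n|^2=\eta^2e^{-Q(\alpha)\eta^2}+O(n^{-1/2}).$$
If $Q(\alpha)>0$, take $\eta^2=1/Q(\alpha)$. If $Q(\alpha)=0$, take $\eta$ arbitrarily large. This proves (b) and completes (a).

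Finally, suppose that $\psi_\alpha$ takes a negative value. By (3.1), $\operatorname{Re}\phi(\zeta_0)<0$ for some $|\zeta_0|<1$. Lemma 2.4 with $z=-\phi(\zeta_0)$ proves (c). □

We can now determine the value of depth. Define

$$Q_s=\max_{h\ne0,\ \deg h\le s}\ \mathcal Q(h),\qquad \mathcal Q(h)=\frac{h(1)^2\,\|(1-\zeta)h\|_2^4}{4\|h\|_2^6}, \tag{3.8}$$

where $h$ is real. The maximum exists because $\mathcal Q$ is continuous and homogeneous of degree zero.

**Theorem 3.3** *For every $s\ge0$,*
$$\inf_{\alpha\in\mathbb R^s}\ \limsup_{n\to\infty}\ nR_n(\alpha)^2=\frac1{eQ_s},$$
*and the infimum is unchanged if $\alpha$ is required to satisfy (C1). Moreover:*

*(a) $\lfloor s/2\rfloor+1\le Q_s\le\frac{16}{27}(s+2)$, and $Q_s=\frac{16}{27}s+O(1)$;*

*(b) $1=Q_0=Q_1<Q_2<Q_3<\cdots$, and $Q_2>2.29$.*

*Proof* By (3.2), every $\alpha$ with $\psi_\alpha\ge0$ has $Q(\alpha)\le Q_s$. Conversely, let $h\ne0$ have degree at most $s$, and normalize it by $\|(1-\zeta)h\|_2=1$. The polynomial $\chi$ associated with $b=(1-\zeta)h$ satisfies $\chi(0)=1$ and $\chi(1)=0$. It therefore equals $\phi$ for some $\alpha$, with $\psi_\alpha=2|h|^2$ and $Q(\alpha)=\mathcal Q(h)$. For $0<\epsilon<1$,
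$$\psi_{(1-\epsilon)\alpha}=\epsilon+(1-\epsilon)\psi_\alpha>0,$$
and $Q((1-\epsilon)\alpha)\to Q(\alpha)$ as $\epsilon\to0$. The first assertion now follows from Theorem 3.2.

(a) Let $\|h\|_2=1$ and $t=h(1)^2/(s+2)$, so that $t\in[0,1]$. The $s+2$ coefficients of $(1+\zeta)h$ have sum $2h(1)$. Hence
$$\|(1-\zeta)h\|_2^2=4-\|(1+\zeta)h\|_2^2\le4(1-t),$$
and
$$\mathcal Q(h)\le4(s+2)\,t(1-t)^2\le\tfrac{16}{27}(s+2).$$
The polynomial $h=\sum_{j=0}^{\lfloor s/2\rfloor}\zeta^{2j}$ has $\mathcal Q(h)=\lfloor s/2\rfloor+1$. For the coefficients $h_j=1+\sqrt2(-1)^j$, $0\le j\le s$, we have
$$h(1)=s+O(1),\qquad\|h\|_2^2=3s+O(1),\qquad\|(1-\zeta)h\|_2^2=8s+O(1).$$
Thus $\mathcal Q(h)=\frac{16}{27}s+O(1)$.

(b) Clearly $Q_0=1$ and $Q_s\le Q_{s+1}$. For $s=1$ and $-1\le\alpha_0\le1/3$,
$$(1-\alpha_0)^3-(1-3\alpha_0)=\alpha_0^2(3-\alpha_0)\ge0,$$
so $Q_1=1$. Also
$$Q_2\ge\mathcal Q(4-\zeta+4\zeta^2)=\frac{49\cdot82^2}{4\cdot33^3}>2.29 .$$

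Suppose that $Q_s=Q_{s+1}$ for some $s\ge1$. Let $h$ be a maximizer for depth $s$, and put $b=(1-\zeta)h$. Both $h$ and $\zeta h$ are then maximizers for depth $s+1$. Set $h_j=0$ outside $0\le j\le s$. Differentiating $\log\mathcal Q$ gives

$$2h_j-h_{j-1}-h_{j+1}=\kappa(h_j-c),\quad-1\le j\le s+1, \tag{3.9}$$

where
$$\kappa=\frac{3\|b\|_2^2}{2\|h\|_2^2}>0,\qquad c=\frac{\|h\|_2^2}{3h(1)}\ne0 .$$

Extend $(h_{-1},\dots,h_{s+1})$ with period $P=s+3$. Both end entries vanish, so (3.9) holds for the periodic sequence at every index. Thus $v_j=h_j-c$ is an eigenvector of the periodic second difference. Consequently $\kappa=2-2\cos\theta$, with $\theta\in(0,\pi]$ and $P\theta\in2\pi\mathbb Z$. The equalities $v_{-2}=v_{-1}=-c$ exclude $\theta=\pi$ and give
$$v_j=-c\,\frac{\cos((j+3/2)\theta)}{\cos(\theta/2)} .$$
Summing over one period, we obtain
$$\|v\|_2^2=\frac{Pc^2}{2\cos^2(\theta/2)},\qquad\|h\|_2^2=Pc^2+\|v\|_2^2,\qquad\|b\|_2^2=\kappa\|v\|_2^2,\qquad h(1)=Pc .$$
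The definition of $\kappa$ now forces $\|v\|_2^2=2Pc^2$. Hence $\theta=2\pi/3$, $\kappa=3$, and $3$ divides $s$. Substitution into (3.8) yields $Q_s=P/3=s/3+1$. For $s=3$ this contradicts $Q_3\ge Q_2>2$. For $s\ge6$ it contradicts the lower bound in (a). □

**Remark 3.4** The upper bound in Theorem 3.2 uses only firm nonexpansiveness. It therefore also holds when $T_r^f$ is replaced by $(I+W)/2$, for any nonexpansive $W:H\to H$ with a fixed point. For example, $W$ may be the composition of an equilibrium resolvent, the mapping associated in [15] with a general system of variational inequalities, and a further nonexpansive mapping.

## 4 The second algorithm and convergence analysis

We now consider strongly monotone problems. The bifunction may depend on $n$, which also covers varying resolvent parameters $r_n\ge r$.

**Condition 2**

(C2) The bifunctions $f_n$, $n\ge0$, are $\mu$-strongly monotone for some $\mu>0$ and have a common solution $p$.

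Put $\sigma=r\mu$. Let $\lambda_s(\rho)$ be the least eigenvalue of the Kac–Murdock–Szegő matrix [12]
$$K_s(\rho)=\big(\rho^{|j-k|}\big)_{0\le j,k\le s+1}.$$
Define

$$\rho_s=\min\Big\{\rho\in[0,1]:\ \lambda_s(\rho)\le\frac{\sigma}{1+\sigma}\Big\}. \tag{4.1}$$

Since $\lambda_s(0)=1$ and $\lambda_s(1)=0$, we have $0<\rho_s<1$ and $\lambda_s(\rho_s)=\sigma/(1+\sigma)$. For $\deg b\le s+1$, the polynomials $b$ and $\chi$ of Lemma 2.3 satisfy

$$\chi(0)=\|b\|_2^2,\qquad\chi(\rho)=b^{\mathsf T}K_s(\rho)b. \tag{4.2}$$

---

**Algorithm 4.1**

**Initialization.** Choose an eigenvector $b$ of $K_s(\rho_s)$ for the least eigenvalue, with $\|b\|_2^2=1+\sigma$. Form $\chi$ as in Lemma 2.3, and determine $\alpha$ from
$$\phi(\zeta)=\chi(\rho_s\zeta)-\sigma .$$
Choose $x_0\in H$. Put $x_j=x_0$ for $j<0$ and $n=0$.

**Step 1.** Compute $w_n=x_n+\sum_{i=0}^{s-1}\alpha_i(x_{n-i}-x_{n-i-1})$.

**Step 2.** Compute $x_{n+1}=T_r^{f_n}w_n$. Increase $n$ by one and go to Step 1.

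---

By (4.2), $\phi(0)=1$ and $\phi(1)=0$, so $\alpha$ is well defined. Moreover $\deg b\ge1$, because $(1,0,\dots,0)$ is not an eigenvector of $K_s(\rho_s)$.

**Lemma 4.1** *The sequence $\{\rho_s\}$ is strictly decreasing, and*
$$\frac1{1+2\sigma}\le\rho_s\le\frac1{1+2\sigma\frac{s+1}{s+2}} .$$
*For fixed $s$ and $\sigma\to0$,*
$$\rho_s=1-\Big(1+\cos\frac\pi{s+2}\Big)\sigma+o(\sigma).$$

*Proof* For $0<\rho<1$, the matrix $J(\rho)=(1-\rho^2)K_s(\rho)^{-1}$ is tridiagonal. Its diagonal is $(1,1+\rho^2,\dots,1+\rho^2,1)$, and its off-diagonal entries are $-\rho$. Row sums and the test vector $((-1)^j)_j$ give
$$(1+\rho)^2-\frac{2\rho(1+\rho)}{s+2}\le\lambda_{\max}(J(\rho))\le(1+\rho)^2 .$$
Since $\lambda_s(\rho)=(1-\rho^2)/\lambda_{\max}(J(\rho))$, the two bounds on $\rho_s$ follow.

Suppose that $\lambda_{s+1}(\rho)=\lambda_s(\rho)$. Appending a zero to a minimizing eigenvector of $K_s(\rho)$ would then give an eigenvector of $K_{s+1}(\rho)$. However, an eigenvector of a tridiagonal matrix with nonzero off-diagonal entries cannot end in zero. Hence $\lambda_{s+1}(\rho)<\lambda_s(\rho)$, and so $\rho_{s+1}<\rho_s$.

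As $\sigma\to0$, we have $\rho_s\to1$. Then $J(\rho_s)$ tends to the Laplacian of a path with $s+2$ vertices, whose largest eigenvalue is $2+2\cos\frac\pi{s+2}$. The expansion follows from $1-\rho_s^2=\lambda_{\max}(J(\rho_s))\,\sigma/(1+\sigma)$. □

**Theorem 4.2** *Fix $s\ge0$ and $r,\mu>0$.*

*(a) Under (C2), Algorithm 4.1 satisfies $\|x_n-p\|\le M\rho_s^n\|x_0-p\|$, where $M$ depends only on $s$ and $\sigma$.*

*(b) For every constant $\alpha\in\mathbb R^s$ and every $\rho\in(0,\rho_s)$, there is a single $\mu$-strongly monotone bifunction on $\mathbb R^2$, with solution $0$, and a starting point for which (1.3) satisfies $\limsup_n\|x_n\|^{1/n}>\rho$.*

*(c) Suppose that the coefficients $\alpha_{0,n},\dots,\alpha_{s-1,n}$ in Step 1 are chosen by any rule from the information available before Step 2. Then there are bifunctions $f_n$ satisfying (C2) with $p=0$, on a space of dimension at most $s+1$, and a starting point for which $\|x_n\|=\rho_s^n$ for all $n\ge0$.*

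*Proof* (a) Put $y_n=\rho_s^{-n}(x_n-p)$. From (2.2) and the definition of $\phi$,
$$(\chi*y)_n=\rho_s^{-n}\big(\sigma(x_n-p)-g_n\big),\quad n\ge1 .$$
By (2.1), $\langle g_n,x_n-p\rangle\ge\sigma\|x_n-p\|^2$. Hence $\langle(\chi*y)_n,y_n\rangle\le0$. Lemma 2.3 gives
$$b_d^2\|y_n\|^2\le V_n(y)\le V_0(y)\le M\|x_0-p\|^2 .$$

(b) Suppose that $\limsup_n|x_n|^{1/n}\le\rho$ for $x_0=1$ and every $f_z$ with $\operatorname{Re}z\ge\sigma$. By Lemma 2.4, $\operatorname{Re}\phi+\sigma>0$ on the disc $|\zeta|<1/\rho$. Thus $\chi(\zeta)=\phi(\zeta/\rho)+\sigma$ has nonnegative real part on the unit circle. By Lemma 2.2, this real part equals $|b|^2$ for a real $b$ with $\deg b\le s+1$. From (4.2),
$$\|b\|_2^2=1+\sigma,\qquad b^{\mathsf T}K_s(\rho)b=\sigma .$$
Therefore $\lambda_s(\rho)\le\sigma/(1+\sigma)$, contrary to (4.1).

(c) Write $\rho=\rho_s$. The Toeplitz matrix $(1+\sigma)K_s(\rho)-\sigma I$ is positive semidefinite and singular, with unit diagonal. It is the Gram matrix of unit vectors $\xi_0,\dots,\xi_{s+1}$ spanning a space $E$ of dimension at most $s+1$. The assignment $\xi_j\mapsto\xi_{j+1}$, $0\le j\le s$, preserves inner products, so it extends to an orthogonal operator $O$ on $E$. Define $\bar x_n=\rho^nO^n\xi_0$. For $0\le i\le\min\{s,n\}$,

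$$\langle\bar x_{n-i},\bar x_{n+1}\rangle=\rho^{2n+1-i}(1+\sigma)\rho^{i+1}=(1+\sigma)\|\bar x_{n+1}\|^2. \tag{4.3}$$

Start at $x_0=\bar x_0$, and suppose that $x_j=\bar x_j$ for $0\le j\le n$. Whatever coefficients are chosen, $w_n$ is an affine combination of the vectors $\bar x_{n-i}$ in (4.3). Hence $q_n=w_n-(1+\sigma)\bar x_{n+1}$ is orthogonal to $\bar x_{n+1}$. The operator
$$S_nx=\frac{\langle x,\bar x_{n+1}\rangle q_n-\langle x,q_n\rangle\bar x_{n+1}}{\|\bar x_{n+1}\|^2}$$
is skew and maps $\bar x_{n+1}$ to $q_n$. Define
$$f_n(x,y)=r^{-1}\langle\sigma x+S_nx,\,y-x\rangle,\quad x,y\in E .$$
This bifunction is $\mu$-strongly monotone, has the solution $0$, and satisfies $T_r^{f_n}w_n=\bar x_{n+1}$. Induction completes the proof. □

**Remark 4.3** The limit $1/(1+2\sigma)$ of $\rho_s$ is the optimal dimension-independent factor for methods that use a fixed resolvent; see Park and Ryu [17]. By Lemma 4.1, the ratio $\log\rho_s/\log\rho_0$ is less than $2$. Moment equations similar to (4.3) appear in the analysis of windowed Anderson acceleration by Lerman and Zhang [14].

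## 5 Numerical examples

The values below come from the preceding formulas, rather than from computer experiments.

**Example 5.1** Let $s=2$ and $\alpha=(1/2,-2/5)$. Then
$$\psi_\alpha(\omega)=\tfrac1{10}\big(1-2\cos\omega+16\cos^2\omega\big)>0,\qquad Q(\alpha)=\tfrac{500}{243}>2 .$$
These coefficients asymptotically halve the worst-case iteration count for monotone problems. They have the same sign pattern as those in Test 1 of [15].

A gain of order $s$ is also available from the simple rule
$$w_n=x_n-\frac{x_n-x_{n-s}}{2s},$$
which corresponds to $\alpha_i=-1/(2s)$. The Fejér sum $\sum_{k=0}^sD_k$ is nonnegative, so $\psi_\alpha\ge1-1/(2s)>0$. Here $Q(\alpha)=4(s+4)/27$, which is asymptotically one quarter of $Q_s$.

**Example 5.2** For $s=0$ and $s=1$, the eigenvalue problem in Algorithm 4.1 can be solved directly:
$$\rho_0=\frac1{1+\sigma},\qquad\rho_1=\frac1{\sqrt{(1+\sigma)(1+2\sigma)}}\quad\text{with}\quad\alpha_0=\frac1{3+4\sigma}.$$
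The bifunction in Example 5.1 of [15] is $3$-strongly monotone. For $r=1/4$, the guaranteed factors are $\rho_0\approx0.571$ and $\rho_1\approx0.478$, and $\rho_s$ decreases to $0.4$. Table 1 compares the two regimes.

**Table 1** Best asymptotic speed-up from constant inertial coefficients

| Depth $s$ | Monotone: $Q_s$ | Strongly monotone, $\sigma\to0$ |
|---|---|---|
| $0$ | $1$ | $1$ |
| $1$ | $1$ | $3/2$ |
| $2$ | between $2.29$ and $2.38$ | $1+1/\sqrt2$ |
| $s\to\infty$ | $16s/27+O(1)$ | tends to $2$ |

**Example 5.3** Theorem 4.2(c) cannot be stated with a single fixed bifunction. To see this, we use alternated inertia [10]. Let $f$ be $\mu$-strongly monotone with solution $0$, and let $T=T_r^f$. Two steps of depth one send $w$ to $w'$, where
$$x=Tw,\qquad x'=Tx,\qquad w'=x'+\beta(x'-x).$$
Put $g'=x-x'$. Since $\|g'\|\le\|w-x\|$, (2.1) gives, for $\beta>0$,
$$\|w\|^2\ge(1+2\sigma)^2\|x'\|^2+2\|g'\|^2,\qquad\|w'\|^2\le(1-2\beta\sigma)\|x'\|^2+\beta^2\|g'\|^2 .$$
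Choose $\beta>0$ such that
$$q:=\frac{\beta^2}2=\frac{1-2\beta\sigma}{(1+2\sigma)^2}.$$
Then $\|w'\|^2\le q\|w\|^2$. As $\sigma\to0$, we have $\beta\to\sqrt2$, and the factor per step is
$$q^{1/4}=1-(1+1/\sqrt2)\sigma+O(\sigma^2).$$
This is smaller than $\rho_1$ for small $\sigma$.

## 6 Conclusions

We have measured the worst-case value of inertial depth for the proximal point algorithm with constant coefficients. For monotone equilibrium problems, the first term gives no asymptotic gain, each later term gives a strict gain, and depth $s$ divides the iteration count by a factor approaching $Q_s=16s/27+O(1)$. This statement is asymptotic in $n$ for fixed coefficients, and the remainder in Theorem 3.2 is not claimed to be uniform in them. For strongly monotone problems, the optimal factor $\rho_s$ decreases strictly with $s$ and is attained by Algorithm 4.1. The best linear rate at a given depth for varying coefficients and a single nonlinear bifunction is not determined here.

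## References

1. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. 9 (2001), 3–11.
2. H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
3. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems. Math. Student 63 (1994), 123–145.
4. P.L. Combettes, L.E. Glaudin, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. SIAM J. Optim. 27 (2017), 2356–2380.
5. P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6 (2005), 117–136.
6. G. Dahlquist, G-stability is equivalent to A-stability. BIT 18 (1978), 384–401.
7. N. Golowich, S. Pattathil, C. Daskalakis, Tight last-iterate convergence rates for no-regret learning in multi-player games. NeurIPS 2020, arXiv:2010.13724.
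8. U. Grenander, G. Szegő, Toeplitz Forms and Their Applications. University of California Press, 1958.
9. G. Gu, J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. 30 (2020), 1905–1921.
10. F. Iutzeler, J.M. Hendrickx, A generic online acceleration scheme for optimization algorithms via relaxation and inertia. Optim. Methods Softw. 34 (2019), 383–405.
11. O.S. Iyiola, Y. Shehu, Convergence results of two-step inertial proximal point algorithm. Appl. Numer. Math. 182 (2022), 57–75.
12. M. Kac, W.L. Murdock, G. Szegő, On the eigen-values of certain Hermitian forms. J. Rational Mech. Anal. 2 (1953), 767–800.
13. D. Kim, Accelerated proximal point method for maximally monotone operators. Math. Program. 190 (2021), 57–87.
14. G. Lerman, T. Zhang, When windowed Anderson acceleration converges faster. arXiv:2610.30073 (2026).
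15. H. Li, J. He, F. Wang, Multi-step inertial algorithms for equilibrium, fixed point, general systems of variational inequalities and split feasibility problems. Indian J. Pure Appl. Math. 57 (2026), 597–627.
16. A. Moudafi, Proximal point algorithm extended to equilibrium problems. J. Nat. Geom. 15 (1999), 91–100.
17. J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations. ICML 2022.
18. C. Poon, J. Liang, Trajectory of alternating direction method of multipliers and adaptive acceleration. NeurIPS 2019.
19. A. Sarlette, Adding a single state memory optimally accelerates symmetric linear maps. arXiv:1412.0402 (2014).
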